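\documentclass[10pt,a4paper]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lc}{\mathrm{lc}}
\newcommand{\flc}{\mathrm{flc}}

\title{Lane-Level Route Planning in Time-Dependent Traffic:\\
An Approximation Scheme for FIFO Markov Decision Processes with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a fully polynomial-time approximation scheme for routing when actions have random outcomes and travel times change during the trip. The input is any finite Markov Decision Process (MDP) with positive costs and fixed transition probabilities. Travel times are positive, continuous, piecewise linear, eventually constant and FIFO (leaving later never means arriving earlier). Arrival is charged a nonnegative, nondecreasing, continuous, piecewise-linear penalty. In time polynomial in the binary input size and $1/\eps$, we compute one policy that is $(1+\eps)$-optimal from every state and departure time. Earlier schemes pay for every step of the trip, whereas ours allows cycles that an optimal policy repeats exponentially often.

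The guarantee extends to lane-level routing under a forecast in which speeds, costs and lane change success rates vary arbitrarily between epochs, provided that time is integral, the vehicle may wait, the penalty is unbounded and the goal remains reachable. It also gives a polynomial-time additive approximation of the best probability of meeting a deadline in any MDP with nonnegative integer durations, without relaxing the deadline. Exact values are $\#\mathsf{P}$-hard already on a two-lane road whose static version is solved by Dijkstra's algorithm.
\end{abstract}

\section{Introduction}
Suppose that a vehicle approaches a left exit shortly before the evening rush. If its lane change succeeds, it will reach a bridge while traffic still flows. If not, it must drive a loop, try again, and meet the queue. The outcome of a lane change thus determines both where the vehicle is and which traffic it will find for the rest of its trip. A good route has to prescribe an action for each position and each time.

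Jones, Haas-Heger and van den Berg \cite{jhb} modeled routing with uncertain lane changes as a Markov Decision Process (MDP). They solved it in $O(n\log n)$ time on a lane graph with $n$ cells, under a monotonicity condition that excludes loops. Gaspard and Vladimirsky \cite{gv} generalized the condition. Both works treat traffic that is fixed for the duration of the trip, and \cite{jhb} names the use of real-time traffic data as ongoing research. We ask whether the problem remains tractable when those data are a forecast that changes as the vehicle drives.

For deterministic actions the answer is classical. Dijkstra's algorithm finds the earliest arrival if travel times are FIFO or the vehicle may wait \cite{dreyfus,or}, and the arrival time can be approximated for all departure times at once \cite{fhs}. Stochastic time-dependent routing goes back to Hall \cite{hall}; see also \cite{wfl,mhm}. The usual methods enumerate time steps or propagate exact functions of time \cite{bl}, and either can take time exponential in the input size. Even with constant travel times, maximizing the probability of meeting a deadline is $\mathsf{PSPACE}$-hard \cite{hk}.

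This paper makes three contributions. First, we give a fully polynomial-time approximation scheme (FPTAS) for finite MDPs with positive costs, positive FIFO travel times and a nondecreasing arrival penalty, where the functions of time are continuous and piecewise linear (Theorem~\ref{thm:main}). No assumption is made on the graph or on the number of steps in a trip. Second, we derive an FPTAS for integer-time forecasts in which the success probabilities also vary and the vehicle may wait (Theorem~\ref{thm:forecast}), and an additive scheme for the deadline problem (Theorem~\ref{thm:deadline}). Third, we show on lane graphs that neither the approximation nor the ability to wait can be dropped, under standard complexity assumptions (Theorem~\ref{thm:hard}).

The closest earlier results are the schemes of Halman et al.\ \cite{halman} for monotone dynamic programs with a given number of stages, and of Hoy and Nikolova \cite{hn} for risk-averse routing on acyclic networks. They place a time point wherever a value function has changed by a small amount, and we borrow this idea. Their errors add up over the stages, so the method suffices when trips have polynomially many steps. Jiang and Zhao \cite{jz} handle exponentially many steps in a stochastic knapsack problem, whose only state is the remaining weight. To our knowledge no polynomial scheme was known for general cyclic MDPs, even for the deadline problem with constant travel times.

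To see the difficulty, take a loop of duration $1$ on which a lane change succeeds with probability $2^{-k}$, and a deadline of $2^k$. Rounding arrival times up to a grid of $M$ points leaves room for only $M$ laps, and rounding them down can stop the clock. Unbiased random rounding, familiar from Markov chain approximations in stochastic control \cite{kd}, avoids both failures. But its noise must then be controlled on a grid whose spacing varies by exponential factors. Our main idea is to let the policy run a second clock that keeps a \emph{slack} over the true one. Slack is bought in large amounts where the value is nearly constant in time, and it absorbs the rounding noise. A potential built from the logarithm of the slack shows that few purchases are needed. (Comparing two solutions at different times recalls the doubling of variables in \cite{cl}.)

We first define the model. We then build the time grid and analyze the two clocks, which yields the main theorem. The last sections treat forecasts, deadlines and hardness.

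\section{Preliminaries}

\subsection{The Lane Graph}
In the model of \cite{jhb}, lanes are cut into cells. A cell $x$ has a length $\ell(x)$, a cost $c(x)>0$, a set of successors and at most two neighbors. Let $x_s$ be a successor of $x$, let $x_{ns}$ be a successor of one of its neighbors, and let $f=1-e^{-\alpha\ell(x)}$, where $\alpha$ is the success rate. The vehicle may
\begin{itemize}
\item \emph{stay in lane}, reaching $x_s$ at cost $c(x)$;
\item \emph{attempt a lane change}, reaching $x_{ns}$ at cost $c(x)+c_\lc$ with probability $f$, and otherwise $x_s$ at cost $c(x)$;
\item \emph{force a lane change}, reaching $x_{ns}$ at cost $c(x)+c_\lc+(1-f)c_\flc$.
\end{itemize}
The monotonicity condition of \cite{jhb} is $c(x)/\ell(x)\ge\alpha c_\flc$. We take the probabilities $f$ as rational inputs. Our algorithm needs neither this condition nor the form of the actions, so we state the model in general.

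\subsection{A Model for Time-Dependent Traffic}
Let $\X$ be a set of $n$ states with a goal $x_g$. Each $x\ne x_g$ has a finite set $\mathcal A(x)$ of actions, and each action is a finite list of \emph{outcomes}. Outcome $e$ occurs with probability $p_e>0$, costs $c_e>0$ and leads to state $x_e$. If the action starts at time $t\ge0$, the vehicle arrives at time
\[
\phi_e(t)=t+d_e(t),\qquad d_e(t)>0 .
\]
Several outcomes may share a destination, so travel times may be random. Reaching the goal at time $t$ ends the trip with a penalty $F(t)\ge0$. We call this a \emph{FIFO MDP} if:
\begin{itemize}
\item There are \emph{breakpoints} $0=b_0<b_1<\dots<b_P=T$, with $P\ge1$, such that $F$ and all $d_e$ are affine on each \emph{period} $[b_{j-1},b_j]$. On $[T,\infty)$, each $d_e$ is constant and $F$ is affine with slope $\beta$. In particular, these functions are continuous.
\item The function $F$ and all the functions $\phi_e$ are nondecreasing.
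\end{itemize}
All numbers are rational and written in binary. Let $c_{\min}$ and $d_{\min}$ be the least cost and the least travel time. Let $\sigma$ be the maximum of $2$ and the slopes of the $\phi_e$, and let $L_0$ be the maximum of $1$ and the slopes of $F$.

\subsection{The Markov Decision Process}
A policy observes the time and the outcomes, and may use memory and randomness. The \emph{value} $g(x,t)$ is the infimum over policies of the expected sum of the costs and the penalty, starting from $x$ at time $t$. Thus $g(x_g,t)=F(t)$. A trip that never ends has infinite cost.

We use the following facts about a finite MDP without time, with positive costs, in which some policy terminates almost surely from every state. Its Bellman equation has a unique solution, which is the optimal value, and value iteration converges to it from any start \cite{bt}. The value and an optimal policy can be computed exactly in polynomial time by linear programming.

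The states from which the goal can be reached almost surely do not depend on time, and they can be found in polynomial time \cite{bk}. All other states have infinite value, so we delete them and the actions that may lead to them. Let $g_\infty$ be the value of the MDP without time that has costs $c_e+\beta d_e(T)$. Then
\begin{equation}\label{eq:tail}
g(x,t)=F(t)+g_\infty(x)\qquad\text{for } t\ge T .
\end{equation}
We call $(x,t)$ \emph{terminal} if $x=x_g$ or $t\ge T$. At terminal pairs we know the value and an optimal policy. The Bellman operator is
\begin{equation}\label{eq:bellman}
(\B W)(x,t)=\min_{a\in\mathcal A(x)}\sum_{e\in a}p_e\bigl(c_e+W(x_e,\phi_e(t))\bigr),\qquad x\ne x_g,
\end{equation}
and \eqref{eq:tail} gives $g=\B g$ for $t\ge T$.

\section{Computing a Near-Optimal Policy}

\subsection{Values on a Time Grid}
A \emph{grid} is a finite set $S\subseteq[0,T]$ that contains $T$ and every breakpoint after $\min S$. The intervals between consecutive grid points are its \emph{steps}. The \emph{grid value} $W$ is the function on $\X\times[\min S,\infty)$ that equals $g$ at terminal pairs, is affine in time on each step, and satisfies
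\begin{equation}\label{eq:grid}
W(x,s)=(\B W)(x,s)\qquad\text{for all } x\ne x_g,\ s\in S .
\end{equation}
This is the Bellman equation of a finite MDP whose states are the nonterminal pairs in $\X\times S$. In that MDP, a nonterminal arrival time is rounded at random, without bias, to an end of its step, and $g$ is paid on reaching a terminal pair. So $W$ exists, is unique, and can be computed in time polynomial in the sizes of the input and of $S$. Clearly $W(x,\cdot)\ge c_{\min}$ for $x\ne x_g$. Time never decreases in this MDP, so adding grid points before $\min S$ does not change the values already defined.

We first bound the steepness of $W$. The bound is exponentially large, but only its logarithm will matter.

\begin{lemma}\label{lem:lip}
Let $\tau=d_{\min}/\sigma$, $R=\sigma(T+\tau)/\tau$ and $L=L_0R^{2P}$. For every grid and every state $x$, the function $W(x,\cdot)$ is nondecreasing and $L$-Lipschitz.
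\end{lemma}
\begin{proof}
Start value iteration at $F(t)+g_\infty(x)$. Both $\B$ and linear interpolation preserve monotonicity in time, so the limit $W$ is nondecreasing.

Put $\mu(t)=R^{P-j+1}\tau/(t-b_{j-1}+\tau)$ for $t\in[b_{j-1},b_j)$, and $\mu(t)=1$ for $t\ge T$. On $[b_{j-1},b_j)$ we have $\sigma R^{P-j}\le\mu\le R^{P-j+1}$, so $\mu$ is nonincreasing and $1\le\mu\le R^P$. Let $[s,s']$ be a step of length $h$ in period $j$, and let $\kappa$ be the slope of $d_e$ on it. We claim that
\begin{equation}\label{eq:mu}
(1+\kappa)\,\mu(\phi_e(s))\le\mu(s)
\qquad\text{and}\qquad
\frac{d_e(s')}{d_e(s)}\,\mu(s')\le\mu(s).
\end{equation}
Both are clear if $\kappa\le0$. Otherwise put $z=s-b_{j-1}+\tau$. Then $d_e(s)\ge d_{\min}+\kappa(s-b_{j-1})\ge\kappa z$, and therefore
\[
1+\kappa\le\frac{z+d_e(s)}{z},\qquad \frac{d_e(s')}{d_e(s)}\le\frac{z+h}{z}\le\frac{\mu(s)}{\mu(s')}.
\]
If $\phi_e(s)<b_j$, then $(z+d_e(s))/z=\mu(s)/\mu(\phi_e(s))$. If $\phi_e(s)\ge b_j$, then $\mu(s)/\mu(\phi_e(s))\ge\sigma\ge1+\kappa$. This proves \eqref{eq:mu}.

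We now show, by induction from the last step to the first, that every $W(x,\cdot)$ has slope at most $L_0\mu(s)\mu(s')$ on $[s,s']$. Slopes at terminal pairs are at most $L_0$. Let $m$ be the largest slope on $[s,s']$ over all states; we may assume that it is attained at some $x\ne x_g$. Apply \eqref{eq:grid} at $s$ and $s'$, using in both places an action that is optimal at $(x,s)$. Some outcome $e$ of this action satisfies
\[
mh\le W(x_e,\phi_e(s'))-W(x_e,\phi_e(s)).
\]
Suppose that $\phi_e(s)\ge s'$. The interval $[\phi_e(s),\phi_e(s')]$ has length $(1+\kappa)h$. Every step that overlaps it starts no earlier than $s'$ and ends no earlier than $\phi_e(s)$. By induction, $m\le(1+\kappa)L_0\mu(s')\mu(\phi_e(s))$.

Suppose instead that $\phi_e(s)<s'$. The interval has length $h-d_e(s)$ inside the step and length $d_e(s')$ beyond it. Hence $mh\le m(h-d_e(s))+L_0\mu(s')^2d_e(s')$, that is, $m\le L_0\mu(s')^2d_e(s')/d_e(s)$.

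In both cases \eqref{eq:mu} completes the induction.
\end{proof}

\subsection{Grid-Building Algorithm}
Fix a rational $0<\eps\le1$ and put $\theta=\eps/10$. Let $J\ge2$ be the least integer for which $\delta=2^{-J}T$ satisfies
\begin{equation}\label{eq:delta}
\delta\le d_{\min}\qquad\text{and}\qquad L\delta\le\theta c_{\min}.
\end{equation}
Define
\[
A=\Bigl\lceil\log_2\frac{F(T)+\max_x g_\infty(x)}{c_{\min}}\Bigr\rceil,\qquad
K=\Bigl\lceil\frac{6400\,J(P+nA)}{\theta}\Bigr\rceil,\qquad \eta=\frac1K .
\]
Finally, choose a rational $\xi>0$ of polynomial bit length such that every breakpoint is a multiple of $\xi$ and
\begin{equation}\label{eq:xi}
(\sigma+3)L\xi\le\eta c_{\min}/16 .
\end{equation}
The integers $J$, $A$ and $K$ are polynomial in the input size and $1/\eps$.

The grid is a union of \emph{blocks}, each contained in one period. To subdivide a block $[l,r]$, cut it at $l+2^{-i}(r-l)$ and $r-2^{-i}(r-l)$ for $i=1,\dots,J$, and split each of the resulting $2J$ intervals into $K$ equal steps. The steps get shorter toward both ends of the block: a step containing $u$ has length
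\begin{equation}\label{eq:step}
h\le\eta\max\{\rho,\delta\},\qquad\text{where }\rho=\min\{u-l,\,r-u\}.
\end{equation}
Given a grid with first point $r$, we call the block $[l,r]$ \emph{flat} if, after its points are added,
\begin{equation}\label{eq:flat}
W(x,r)\le(1+\eta)\,W(x,l)\qquad\text{for all }x\ne x_g .
\end{equation}
By Lemma~\ref{lem:lip} and \eqref{eq:xi}, the block $[r-\xi,r]$ is always flat. Algorithm~\ref{alg:grid} adds flat blocks from right to left. Its bisection keeps a flat upper candidate and a non-flat lower candidate, so it does not need flatness to be monotone in $l$.

\begin{algorithm}[ht]
\caption{\textsc{BuildGrid}}\label{alg:grid}
\begin{algorithmic}[1]
\State $S\gets\{T\}$; $r\gets T$
\While{$r>0$}
  \State $b\gets$ the last breakpoint strictly before $r$
  \If{$[b,r]$ is flat} $l\gets b$
  \Else{} bisect over multiples of $\xi$ to find $l\in(b,r)$ with $[l,r]$ flat and $[l-\xi,r]$ not flat
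  \EndIf
  \State add the points of the block $[l,r]$ to $S$; $r\gets l$
\EndWhile
\State\Return the blocks, the grid $S$ and its value $W$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:size}
Algorithm~\ref{alg:grid} runs in time polynomial in the input size and $1/\eps$. Its grid has $M\le2JK(P+2nAK)$ steps.
\end{lemma}
\begin{proof}
Consider a block $[l,r]$ found by bisection. Let $W$ be the grid value with this block, and let $W'$ be the grid value with $[l-\xi,r]$ in its place. We show that $W(x,l)$ cannot be much larger than $W'(x,l-\xi)$.

Each point $s$ of the first grid corresponds to a point $s^*$ of the second with $|s-s^*|\le\xi$. Extend this correspondence affinely over each step. Let $\widetilde W$ interpolate $W'$ on the first grid. By Lemma~\ref{lem:lip}, both $\widetilde W(x,u)$ and $W'(x,u)$ are within $L\xi$ of $W'(x,u^*)$, so $|\widetilde W-W'|\le2L\xi$. Since $W'=\B W'$ at $s^*$, and $\B W'$ is $\sigma L$-Lipschitz, every point $s$ of the first grid satisfies
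\[
|\widetilde W(x,s)-(\B\widetilde W)(x,s)|\le L\xi+\sigma L\xi+2L\xi\le\eta c_{\min}/16 .
\]
Add this signed residual to the cost of every action at $(x,s)$. Then $\widetilde W$ is the exact value of the modified grid MDP, in which each cost is at least $1-\eta/16$ times the original one. Hence $\widetilde W\ge(1-\eta/16)W$, and for $x\ne x_g$,
\[
(1-\eta/16)\,W(x,l)\le W'(x,l)\le(1+\eta/16)\,W'(x,l-\xi).
\]
As $[l-\xi,r]$ is not flat, some $x\neq x_g$ has
\[
\frac{W(x,r)}{W(x,l)}\ge(1+\eta)\frac{1-\eta/16}{1+\eta/16}\ge e^{\eta/2}.
\]

The sum $\sum_{x\ne x_g}\ln W(x,t)$ has nondecreasing terms and varies by at most $nA$ over the grid. So bisection produces at most $2nAK$ blocks. At most $P$ other blocks are added, and each block has $2JK$ steps.

A bisection makes $O(\log(T/\xi))$ tests. All grid points are multiples of $2^{-J}\xi/K$, so each test solves a linear program of polynomial size.
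\end{proof}

\subsection{Driving with Two Clocks}
From now on $S$ and $W$ are the output of Algorithm~\ref{alg:grid}. For a true time $t\in[b_{j-1},b_j)$, write $\Pi(t)=[b_{j-1},b_j]$. Alongside $t$ we maintain a \emph{plan time} $s\in S\cap\Pi(t)$, and we call $|s-t|$ the \emph{slack}. In \emph{late mode} we keep $s\ge t$; this mode defines our policy. In \emph{early mode} we keep $s\le t$; this mode gives a lower bound for every policy.

\textbf{Advancing:} After outcome $e$ the true time is $t'=\phi_e(t)$. If $t'<T$, the plan time advances to the point $u$ of $\Pi(t')$ nearest to $\phi_e(s)$. This point lies between $t'$ and $\phi_e(s)$, so by FIFO it is on the side of $t'$ that the mode requires.

\textbf{Rounding:} Given $t<T$ and $u\in\Pi(t)$ on the required side of $t$, the procedure $\textsc{Round}(t,u)$ returns a grid point. If $u\in S$, it returns $u$. Otherwise let $[s^-,s^+]$ and $[l,r]$ be the step and the block containing $u$, and let $\rho=\min\{u-l,r-u\}$. There are three cases.
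\begin{enumerate}
\item[(a)] If $\rho\le8\delta$, return $s^+$ in late mode and $s^-$ in early mode.
\item[(b)] If $\rho>8\delta$ and $|u-t|<\rho/8$, return $r$ in late mode and $l$ in early mode.
\item[(c)] Otherwise return $s^+$ with probability $q=(u-s^-)/(s^+-s^-)$, and $s^-$ with probability $1-q$.
\end{enumerate}
Case (b) buys slack, and changes the grid value by a factor of at most $1+\eta$. There are too many blocks to pay this in each of them. The following potential accounts for the purchases.

Let $\Lambda=(T+\delta)/\delta$ and $\lambda=1600\eta^3$, and let $N(u)$ count the grid points greater than $u$. For $t\in[b_{j-1},b_j)$ and $u\in\Pi(t)$, define
\[
\Gamma(t,u)=\frac{b_j-t+\delta}{|u-t|+\delta}\,\Lambda^{2(P-j)+1},
\qquad
G(t,u)=\Gamma(t,u)^{2\eta}\,e^{\lambda N(u)} .
\]
The denominator of $\Gamma$ rewards slack. Its other factors allow for travel times that bring the two clocks together, and the term $N(u)$ pays for the variance of case (c).

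\begin{lemma}\label{lem:advance}
We have $1\le G\le e^\theta$. When the clocks advance from $(t,s)$ to $(t',u)$, we have $G(t',u)\le G(t,s)$.
\end{lemma}
\begin{proof}
The fraction in $\Gamma$ lies in $[1/\Lambda,\Lambda]$, so
\begin{equation}\label{eq:range}
\Lambda^{2(P-j)}\le\Gamma(t,u)\le\Lambda^{2(P-j)+2}.
\end{equation}
Thus $G\ge1$. As $\ln\Lambda=\ln(2^J+1)\le J$ and $N\le M$, Lemma~\ref{lem:size} gives
\[
\ln G\le\frac{4PJ}{K}+\frac{3200PJ}{K^2}+\frac{6400nAJ}{K}\le\frac{6400J(P+nA)}{K}\le\theta .
\]

When the clocks advance, $u\ge s$, so $N(u)\le N(s)$. If $t'\ge b_j$, then $\Gamma$ does not increase, by \eqref{eq:range}. So let $t'<b_j$, and put
\[
\omega=\frac{b_j-t'+\delta}{b_j-t+\delta}=1-\frac{d_e(t)}{b_j-t+\delta}.
\]
We must show that $|u-t'|+\delta\ge\omega(|s-t|+\delta)$.

Let $\kappa\ge-1$ be the slope of $d_e$ on $\Pi(t)$. If $\kappa<0$, then \eqref{eq:delta} gives
$d_e(t)=d_e(b_j)+|\kappa|(b_j-t)\ge|\kappa|(b_j-t+\delta)$.
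Hence $1+\kappa\ge\omega$, whatever the sign of $\kappa$. If $u=\phi_e(s)$, then $|u-t'|=(1+\kappa)|s-t|$, and the claim follows as $\omega\le1$. Otherwise $\phi_e(s)>b_j$, so $u=b_j$ and $t<s\le b_j$. Then $|u-t'|+\delta=\omega(b_j-t+\delta)\ge\omega(|s-t|+\delta)$.
\end{proof}

\begin{lemma}\label{lem:round}
The point $s=\textsc{Round}(t,u)$ lies in $\Pi(t)$, on the required side of $t$. For every $x\ne x_g$,
\begin{align}
\E\bigl[W(x,s)\,G(t,s)\bigr]&\le\bigl(W(x,u)+L\delta\bigr)\,G(t,u)&&\text{in late mode,}\label{eq:late}\\
\E\bigl[W(x,s)/G(t,s)\bigr]&\ge\bigl(W(x,u)-L\delta\bigr)/G(t,u)&&\text{in early mode.}\label{eq:early}
\end{align}
\end{lemma}
\begin{proof}
We may assume $u\notin S$. The block of $u$ lies in $\Pi(t)$, and hence so does $s$. Put $h=s^+-s^-$ and $D=|u-t|$. We treat the three cases in turn.

(a) The plan time moves away from $t$ and $N$ does not increase, so $G(t,s)\le G(t,u)$. By \eqref{eq:step} we have $h\le\delta$, so $W$ changes by at most $L\delta$. Both inequalities follow, since $W(x,u)\ge c_{\min}\ge L\delta$.

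(b) The plan time again moves away from $t$. The new slack is at least $\rho$, whereas $D+\delta<\rho/4$. So $\Gamma$ falls by a factor of at least $4$. The count $N$ grows by at most $2JK$, and $2JK\lambda\le\eta$ because $K\ge3200J$. Therefore
\[
\frac{G(t,s)}{G(t,u)}\le4^{-2\eta}e^{\eta}\le\frac1{1+\eta}.
\]
By \eqref{eq:flat}, $W$ changes by a factor of at most $1+\eta$. Both inequalities follow.

(c) Here \eqref{eq:step} gives $h\le\eta\rho\le8\eta D\le D/2$, so $s^-$ and $s^+$ are both on the required side of $t$. Let $I$ indicate the event $s=s^+$, and put
\[
Y=\frac{W(x,s)}{W(x,u)}-1,\qquad Z=\frac{|s-t|+\delta}{D+\delta}-1,\qquad
Q=\frac{G(t,s)}{G(t,u)}=(1+Z)^{-2\eta}e^{-\lambda I}.
\]
Both $Y$ and $Z$ have mean zero. The two values of $Y$ differ by at most $\eta$, by \eqref{eq:flat}, and those of $Z$ differ by at most $8\eta$. Thus $|Y|\le1$, $|Z|\le1/2$, $\E Y^2\le q\eta^2$ and $\E Z^2\le64q\eta^2$. We get
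\begin{align*}
\E[(1+Y)Q]
&\overset{\text{i}}{\le}\E\bigl[(1+Y)(1+Z)^{-2\eta}\bigr]-q\lambda/3\\
&\overset{\text{ii}}{\le}1+2\eta\,\E\bigl[(1+Y)(2Z^2-Z)\bigr]-q\lambda/3\\
&\overset{\text{iii}}{\le}1+2\eta\,(256q\eta^2+8q\eta^2)-q\lambda/3\;\le\;1 .
\end{align*}
For (i), note that $1-e^{-\lambda}\ge\lambda/2$, and that $1+Y\ge1$ and $(1+Z)^{-2\eta}\ge2/3$ when $I=1$. For (ii), apply $w^{2\eta}\le1+2\eta(w-1)$ to $w=1/(1+Z)\le1-Z+2Z^2$. For (iii), use $\E Z=0$ and the Cauchy--Schwarz bound $|\E YZ|\le8q\eta^2$. The last inequality holds as $\lambda/3>528\eta^3$.

This proves \eqref{eq:late}. Since $1+Y$ is nonnegative with mean one, Jensen's inequality gives $\E[(1+Y)/Q]\ge1/\E[(1+Y)Q]\ge1$, which proves \eqref{eq:early}.
\end{proof}

Algorithm~\ref{alg:drive} is the policy. It is randomized, and its only memory is one grid point. Each of its decisions takes polynomially many arithmetic operations and at most one coin flip with rational bias.

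\begin{algorithm}[ht]
\caption{\textsc{Drive}$(x,t)$}\label{alg:drive}
\begin{algorithmic}[1]
\State $u\gets t$
\While{$(x,t)$ is not terminal}
  \State $s\gets\textsc{Round}(t,u)$ in late mode
  \State take an action attaining the minimum in $(\B W)(x,s)$, and observe its outcome $e$
  \State $x\gets x_e$; $t\gets\phi_e(t)$
  \If{$t<T$} $u\gets$ the point of $\Pi(t)$ nearest to $\phi_e(s)$\EndIf
\EndWhile
\State finish the trip with an optimal policy for $g_\infty$
\end{algorithmic}
\end{algorithm}

The lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
Given a FIFO MDP and $0<\eps\le1$, one can compute a function $W$ and a policy in deterministic time polynomial in the input size and $1/\eps$, such that the following holds. For every state $x$ and real time $t\ge0$ with $g(x,t)<\infty$,
\[
g(x,t)/(1+\eps)\le W(x,t)\le(1+\eps)\,g(x,t),
\]
and the expected cost of the policy from $(x,t)$ is at most $(1+\eps)\,g(x,t)$.
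\end{theorem}
\begin{proof}
Lemma~\ref{lem:size} gives the running time. Fix a nonterminal start $(x_0,t_0)$, and put $C=e^\theta(1+\theta)/(1-\theta)$. We follow a trip until its first terminal pair, which it reaches within $\lceil T/d_{\min}\rceil$ actions. For the current action write $\bar c=\sum_e p_ec_e$. By \eqref{eq:delta}, $L\delta\le\theta\bar c$.

\emph{The policy costs at most $C\,W(x_0,t_0)$.} Run Algorithm~\ref{alg:drive}. Let $U=W(x,s)G(t,s)$ just after each rounding, and let $U=g(x,t)$ at the terminal pair. The next value $U'$ satisfies
\[
\E[U'\mid e]\le\bigl(W(x_e,\phi_e(s))+L\delta\bigr)\,G(t,s).
\]
If $(x_e,t')$ is not terminal, this follows from \eqref{eq:late}, Lemma~\ref{lem:advance} and $u\le\phi_e(s)$. If it is terminal, then $U'=W(x_e,t')\le W(x_e,\phi_e(s))$ by FIFO, and $G\ge1$. The chosen action attains equality in \eqref{eq:grid}, so averaging over $e$ gives
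\[
\E U'\le\bigl(W(x,s)-\bar c+L\delta\bigr)\,G(t,s)\le U-(1-\theta)\bar c .
\]
By \eqref{eq:late}, the first value of $U$ has mean at most $(1+\theta)e^\theta W(x_0,t_0)$. The last value is the expected cost of finishing the trip. Summing over the actions proves the claim.

\emph{Every policy costs at least $W(x_0,t_0)/C$.} Run any policy of finite expected cost. Alongside it, maintain a plan time in early mode, starting from $\textsc{Round}(t_0,t_0)$ and using coins hidden from the policy. Now let $U=W(x,s)/G(t,s)$ after each rounding, and $U=g(x,t)$ at the terminal pair. Then
\[
\E[U'\mid e]\ge\bigl(W(x_e,\phi_e(s))-L\delta\bigr)/G(t,s).
\]
If $(x_e,t')$ is not terminal, this follows from \eqref{eq:early}, Lemma~\ref{lem:advance}, $u\ge\phi_e(s)$ and $W(x_e,\cdot)\ge L\delta$. If it is terminal, then $U'=W(x_e,t')\ge W(x_e,\phi_e(s))\ge0$. Whichever action the policy takes, \eqref{eq:grid} yields
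\[
\E U'\ge\bigl(W(x,s)-\bar c-L\delta\bigr)/G(t,s)\ge U-(1+\theta)\bar c .
\]
By \eqref{eq:early}, the first value of $U$ has mean at least $(1-\theta)e^{-\theta}W(x_0,t_0)$. The last value is at most the policy's expected cost of finishing the trip. Summing proves the claim.

Hence $W/C\le g\le CW$, and Algorithm~\ref{alg:drive} costs at most $C^2g$. Finally, $C^2\le e^{6.2\theta}\le1+\eps$.
\end{proof}

\paragraph{Remark: Minimizing travel time alone.}
To minimize the expected duration of a trip that starts at time $0$, take $F(t)=t$ and $c_e=\eps d_{\min}$. On every trip these costs total at most $\eps$ times the duration. Theorem~\ref{thm:main} therefore gives a $(1+\eps)^2$-approximation of the least expected travel time.

\section{Forecasts and Deadlines}

\subsection{Success Rates That Change with Traffic}
Dense traffic lowers the success rate of lane changes as well as the speed \cite{jhb}. To capture this, let time be integral and partition it into finitely many intervals, called \emph{epochs}, the last of which is unbounded. A \emph{forecast} lists the epochs, with endpoints in binary, and gives for each an MDP on the states $\X$ with positive costs and positive integer travel times. An action follows the data of the epoch in which it starts. No relation between epochs is assumed. In a lane graph, this lets the travel times, $c(x)$, $\alpha$, $c_\lc$ and $c_\flc$ vary freely with place and epoch. Before any action the vehicle may wait for an integer time, which is charged only through the penalty $F$.

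\begin{theorem}\label{thm:forecast}
Consider a forecast in which the vehicle may wait, with a penalty $F$ as above whose final slope $\beta$ is positive. Suppose that in the last epoch the goal can be reached almost surely from every state. Then a policy that is $(1+\eps)$-optimal from every state and integer departure time can be computed in time polynomial in the input size and $1/\eps$.
\end{theorem}
\begin{proof}
Let $T_0$ be the first integer that lies in the last epoch and is not before any breakpoint of $F$. Let $g_0$ be the value of the last epoch's MDP with costs $c_e+\beta d_e$, and put $H=T_0+\lceil\max_x g_0(x)/\beta\rceil$. From $(x,t)$, the \emph{fallback} waits until $\max\{t,T_0\}$ and then follows an optimal policy for $g_0$. Its expected cost is
\begin{equation}\label{eq:fallback}
F(\max\{t,T_0\})+g_0(x)\le F(t+H).
\end{equation}

Build a FIFO MDP that has a copy of every action of every epoch $\{l,\dots,r\}$, with that epoch's probabilities and costs. Its arrival functions are
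\[
\phi_e(t)=\max\{t,l\}+d_e\quad(t\le r),\qquad \phi_e(t)=t+d_e+H\quad(t\ge r+1),
\]
interpolated linearly on $[r,r+1]$. For the last epoch, $r=\infty$. A trip that starts at an integer time visits only integer times. Call a copy \emph{expired} at times $t\ge r+1$.

The FIFO MDP can imitate any policy for the forecast, by always using the copy from the epoch in which that policy acts. By induction its clock is never later than that policy's, so it uses no expired copy and pays no more.

Conversely, the policy of Theorem~\ref{thm:main} can be executed under the forecast, waiting until $l$ when necessary, up to the first time it selects an expired copy. At that point we switch to the fallback. An expired copy taken at time $t$ leads to a penalty of at least $F(t+H)$, so by \eqref{eq:fallback} the switch does not increase the expected cost.
\end{proof}

\subsection{Arriving on Time}
Theorem~\ref{thm:main} also has content when traffic is static. The next problem is known as stochastic on-time arrival in routing and as cost-bounded reachability in verification. Its exact version is $\mathsf{PSPACE}$-hard \cite{hk}.

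\begin{theorem}\label{thm:deadline}
Take any finite MDP with rational probabilities and nonnegative integer durations, a start state $x_0$, and an integer deadline $\Delta\ge0$, all in binary. Let $q^*$ be the least probability of failing to reach the goal by time $\Delta$. For $\eps,\zeta\in(0,1]$, one can compute a policy that fails with probability at most $(1+\eps)q^*+\zeta$, and a number between $q^*/(1+\eps)$ and this bound. The time is polynomial in the input size, $1/\eps$ and $\log(1/\zeta)$.
\end{theorem}
\begin{proof}
Add to each state $x\ne x_g$ an action that \emph{gives up}, by moving to the goal in time $\Delta+1$. This does not change $q^*$.

The problem is a finite reachability problem on pairs of a state and an elapsed time. So it has an optimal deterministic policy that depends only on this pair \cite{bk}. Let that policy give up as soon as its success probability is zero. From any pair, it then reaches the goal or a later time within $n$ actions with probability at least $p_{\min}^n$, where $p_{\min}$ is the least outcome probability. Its expected number of actions is therefore at most $H=(\Delta+1)n/p_{\min}^n+1$.

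Put $z=\zeta/(4H)$. Give every outcome the cost $z$, add $z$ to every duration, and let $F(t)=\min\{1,\max\{0,t-\Delta\}\}$. This is a FIFO MDP of polynomial size. Since $F$ is $1$-Lipschitz, the policy above shows that $g(x_0,0)\le q^*+2zH=q^*+\zeta/2$. Conversely, a trip that fails in the original MDP either never ends or pays the penalty $1$. So the expected cost of every policy is at least its failure probability. Apply Theorem~\ref{thm:main}, and act arbitrarily once its policy gives up.
\end{proof}

\section{Hardness on Lane Graphs}
We finish with two short reductions. The first shows that the exact algorithm of \cite{jhb} is unlikely to survive even one time-dependent cell. The second parallels the known hardness of deterministic routing without FIFO or waiting \cite{zeitz}.

\begin{theorem}\label{thm:hard}
The following hold on acyclic lane graphs with two lanes and $F(t)=t$.
\begin{enumerate}
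\item[(a)] Computing $g(x,0)$ in a FIFO MDP is $\#\mathsf P$-hard, even if $c(x)/\ell(x)\ge\alpha c_\flc$ everywhere and only one cell has a nonconstant travel time. So is approximating it within a factor $1+\eps$, with $\eps$ given in binary.
\item[(b)] If the vehicle may not wait, approximating the value of a forecast within any constant factor is $\mathsf{NP}$-hard, even if only one lane change probability depends on time.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a_1,\dots,a_k,b$ be positive integers. Both graphs have cells $u_1,\dots,u_{k+1}$, and the trip starts at $u_1$. For $i\le k$ there are two cells $v_i,v_i'$ that have no neighbors and whose only successor is $u_{i+1}$. Cell $v_i$ takes time $1+a_i$. Other cells take time $1$ unless stated otherwise, and $c_\lc=0$.

(a) For $i\le k$, give $u_i$ the successor $v_i$ and a neighbor whose successor is $v_i'$. Cell $u_{k+1}$ leads to the goal in time $1+\min\{1,\max\{0,t-2k-b\}\}$. All cells have length $1$ and cost $C=\max_i a_i+2$. Take $c_\flc=C$ and $\alpha=\ln2$. Then $f=1/2$ and the monotonicity condition holds.

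The function $g(u_{i+1},t)-t$ is nondecreasing and varies by at most $1$. So entering $v_i$ rather than $v_i'$ raises the value by some $z\in[a_i,a_i+1]$. Relative to a free move into $v_i'$, staying in lane costs $z$, attempting costs $z/2$, and forcing costs $C/2$. Attempting is therefore always optimal, and
\[
g(u_1,0)=(2k+1)(C+1)+\tfrac12\sum_i a_i+\Pr\Bigl[\sum_i a_iX_i>b\Bigr],
\]
where the $X_i$ are independent fair bits. An estimate with error below $2^{-k-1}$ determines the number of solutions of the knapsack inequality $\sum_i a_iX_i\le b$, and counting these is $\#\mathsf P$-hard \cite{df}.

(b) For $i\le k$, give $u_i$ the two successors $v_i$ and $v_i'$. Give $u_{k+1}$ a neighbor whose successor is the goal. Its own successor is a cell of cost $C\ge2$ that leads to the goal. All other cells cost $1$, and $c_\flc=C$. The lane change at $u_{k+1}$ has $f=1-1/C$ at time $2k+b$, and $f=1/2$ at all other times.

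If some subset of the $a_i$ sums to $b$, the vehicle can reach $u_{k+1}$ at time $2k+b$ and force the lane change, for a total of $4k+b+3$. Otherwise each of its three actions at $u_{k+1}$ leads to an expected cost of at least $C/2$. Since $C$ is arbitrary, any constant-factor approximation decides \textsc{Subset Sum}.
\end{proof}

\section{Discussion}
In deterministic routing, FIFO travel times or the ability to wait make time-dependent traffic tractable. We have shown that, under the assumptions of Theorems~\ref{thm:main} and~\ref{thm:forecast}, they make the stochastic problem approximable to any accuracy, however often a policy has to loop. The grid has $O(J^3(P+nA)^3/\eps^2)$ points, and the horizon, the shortest travel time and the smallest probability enter this bound only through logarithms.

This polynomial is large, and we have not implemented the method. It remains open whether lane graphs that satisfy the monotonicity condition admit a scheme that is nearly linear in the number of cells. Our analysis also assumes that the forecast is known and that its breakpoints are listed explicitly. It does not cover succinctly described periodic data, such as traffic signals, or congestion that is discovered only while driving.

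\begin{thebibliography}{99}
\bibitem{bk} C.~Baier and J.-P.~Katoen. \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{bt} D.~P.~Bertsekas and J.~N.~Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Math. Oper. Res.} 16(3), 1991.
\bibitem{bl} J.~A.~Boyan and M.~L.~Littman. Exact solutions to time-dependent MDPs. \emph{NIPS}, 2000.
\bibitem{cl} M.~G.~Crandall and P.-L.~Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Math. Comp.} 43, 1984.
\bibitem{dreyfus} S.~E.~Dreyfus. An appraisal of some shortest-path algorithms. \emph{Oper. Res.} 17(3), 1969.
\bibitem{df} M.~E.~Dyer and A.~M.~Frieze. On the complexity of computing the volume of a polyhedron. \emph{SIAM J. Comput.} 17(5), 1988.
\bibitem{fhs} L.~Foschini, J.~Hershberger and S.~Suri. On the complexity of time-dependent shortest paths. \emph{Algorithmica} 68, 2014.
\bibitem{gv} M.~E.~Gaspard and A.~Vladimirsky. Monotone causality in opportunistically stochastic shortest path problems. arXiv:2310.14121, 2023.
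\bibitem{hk} C.~Haase and S.~Kiefer. The odds of staying on budget. \emph{ICALP}, 2015.
\bibitem{hall} R.~W.~Hall. The fastest path through a network with random time-dependent travel times. \emph{Transp. Sci.} 20(3), 1986.
\bibitem{halman} N.~Halman, D.~Klabjan, C.-L.~Li, J.~Orlin and D.~Simchi-Levi. Fully polynomial time approximation schemes for stochastic dynamic programs. \emph{SIAM J. Discrete Math.} 28(4), 2014.
\bibitem{hn} D.~Hoy and E.~Nikolova. Approximately optimal risk-averse routing policies via adaptive discretization. \emph{AAAI}, 2015.
\bibitem{jz} Z.~Jiang and H.~Zhao. An FPTAS for stochastic unbounded min-knapsack problem. \emph{Frontiers in Algorithmics}, 2019.
\bibitem{jhb} M.~Jones, M.~Haas-Heger and J.~van den Berg. Lane-level route planning for autonomous vehicles. arXiv:2206.02883, 2022.
\bibitem{kd} H.~J.~Kushner and P.~Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Springer, 2nd edition, 2001.
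\bibitem{mhm} E.~D.~Miller-Hooks and H.~S.~Mahmassani. Least expected time paths in stochastic, time-varying transportation networks. \emph{Transp. Sci.} 34(2), 2000.
\bibitem{or} A.~Orda and R.~Rom. Shortest-path and minimum-delay algorithms in networks with time-dependent edge-length. \emph{J. ACM} 37(3), 1990.
\bibitem{wfl} M.~P.~Wellman, M.~Ford and K.~Larson. Path planning under time-dependent uncertainty. \emph{UAI}, 1995. arXiv:1302.4987.
\bibitem{zeitz} T.~Zeitz. NP-hardness of shortest path problems in networks with non-FIFO time-dependent travel times. \emph{Inform. Process. Lett.} 179, 2023.
\end{thebibliography}

\end{document}
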